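# Sharp Constants and a Phase Transition for Capped Quantitative Group Testing in the Round-Robin Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

In capped Quantitative Group Testing, a hidden set of at most $k$ out of $n$ elements must be identified from non-adaptive queries, each reporting its number of hidden elements up to a cap $\alpha$. Kowalski and Pajak determined the optimal number of queries up to polylogarithmic factors. For $\sqrt{\alpha n}\ll k\ll n/\alpha$ their bounds are governed by the term $n/\alpha$, the length of an *$\alpha$-Round-Robin*.

We show that this regime contains two different leading constants. The optimum is $(3+o(1))n/\alpha$ if $\alpha\to\infty$ and $k^2\gg\alpha n\log n/\log\alpha$, which covers the whole regime when $\alpha=n^{\Omega(1)}$. It is $(2+o(1))n/\alpha$ if $\alpha\ge4$ and $k^2\ll\alpha n\log n/\log^2\alpha$. For every fixed $\alpha\ge5$, we prove that the number of queries per element jumps at the scale $k=\sqrt{n\log n}$. The lower bounds allow queries of any size. The upper bounds are existential.

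## 1 Introduction

Group Testing asks for a short sequence of queries $Q\subseteq N$, where $|N|=n$, whose answers determine an unknown set $K\subseteq N$ with $|K|\le k$. Kowalski and Pajak [13] studied the capped feedback
$$\mathcal F_\alpha(Q\cap K)=\min\{|Q\cap K|,\alpha\}.$$
Let $m=m(n,k,\alpha)$ be the least number of non-adaptive queries that identify every $K$ under this feedback. They proved
$$m=\Omega\left(\min\left\{\frac{k^2}{\alpha^2},\frac n\alpha\right\}+\frac{k\log(n/k)}{\log\alpha}\right)$$
and matched this bound up to polylogarithmic factors. Reducing the gap is one of their open directions.

We study the term $n/\alpha$. For $\alpha=1$ it corresponds to testing the elements one by one (Round-Robin), which is optimal once $k$ exceeds a constant multiple of $\sqrt n$. For larger caps, splitting $N$ into $n/\alpha$ groups is not enough, because a count does not reveal *which* members of a group are hidden. The $\alpha$-Round-Robin systems of [13] pay at least a logarithmic factor for this. We ask what the true price is.

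### 1.1 Our results

Throughout, $2\le\alpha\le k\le n$ and
$$\sigma=\frac{k^2}{\alpha n}.$$
Limits are taken as $n\to\infty$, and $a\ll b$ means $a=o(b)$. The *Round-Robin regime* is $\sqrt{\alpha n}\ll k\ll n/\alpha$, that is, $\sigma\to\infty$ and $k=o(n/\alpha)$.

| Part of the Round-Robin regime | Lower bound | Upper bound |
|---|---|---|
| All of it, from [13] | $\Omega(n/\alpha)$ | $O((n/\alpha)\log n)$ |
| $\alpha\to\infty$, $\ \sigma\gg\log n/\log\alpha$ | $(3-o(1))n/\alpha$ | $(3+o(1))n/\alpha$ |
| $\alpha\ge4$, $\ \sigma\ll\log n/\log^2\alpha$ | $(2-o(1))n/\alpha$ | $(2+o(1))n/\alpha$ |
| $\alpha\ge4$ fixed, $\ \sigma\gg\log n$ | $\frac{(9-o(1))n}{3\alpha+7}$ | $\frac{(9+o(1))n}{3\alpha+4}$ |

*Table 1: Query complexity under $\mathcal F_\alpha$. The last three rows are proved here.*

**Main result: two constants and a jump between them.**

**Theorem 1.** *In the Round-Robin regime the following hold.*

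* *(a) If $\alpha\to\infty$ and $\sigma\gg\log n/\log\alpha$, then $m=(3+o(1))\,n/\alpha$.*
* *(b) If $\alpha\ge4$ and $\sigma\ll\log n/\log^2\alpha$, then $m=(2+o(1))\,n/\alpha$.*
* *(c) If $\alpha\ge4$ is fixed and $\sigma\gg\log n$, then $\frac{9-o(1)}{3\alpha+7}\,n\le m\le\frac{9+o(1)}{3\alpha+4}\,n$.*

When $\alpha=n^{\Omega(1)}$, the conditions of (a) hold throughout the regime. For fixed $\alpha\ge5$ we have $9/(3\alpha+7)>2/\alpha$. Thus $m/n$ tends to $2/\alpha$ for $\sqrt n\ll k\ll\sqrt{n\log n}$, and stays above a strictly larger constant for $k\gg\sqrt{n\log n}$. This transition has no counterpart at $\alpha=1$.

Theorem 1 follows directly from the next two theorems.

**Lower bound.**

**Theorem 2.** *There is an absolute constant $C$ such that, for all $4\le\alpha\le k\le n$:*

* *(i) $\alpha m\ge(2-C/\sigma)\,n$;*
* *(ii) $(\alpha+\frac73)\,m\ge(3-C(\log n)/\sigma)\,n$;*
* *(iii) $(\alpha+2\sqrt\alpha+4)\,m\ge(3-C(\log_\alpha n)/\sigma)\,n$.*

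The idea is as follows. With $O(n/\alpha)$ queries in total, an adversary can afford to saturate all the large queries through about $\sigma$ elements at once. Differences of that size must therefore be detected by the small queries, those with at most $\alpha$ elements. View an element lying in exactly two small queries as an edge between them. Exchanging alternate edges of an even cycle changes no small count, and a graph with many edges has an even cycle of logarithmic length. Once $\sigma$ exceeds this length, most elements need a third small query.

**Existential result.**

**Theorem 3.** *Let $k=o(n/\alpha)$.*

* *(i) If $\sigma\to0$, then $m=o(n/\alpha)$.*
* *(ii) If $1\le\sigma\ll\log n/\log^2\alpha$, then $m\le(2+o(1))\,n/\alpha$.*
* *(iii) If $\sigma\ge1$, then $m\le(3+o(1))\,n/\alpha$.*
* *(iv) If $\alpha\ge3$ is fixed, then $m\le\frac{9+o(1)}{3\alpha+4}\,n$.*

In (ii) and (iii), almost all queries are small. In general these do not identify $K$, but the differences they miss form a restricted family. We introduce *guards*, which detect such a family with only $o(n/\alpha)$ further queries.

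The ends of the Round-Robin regime are at the right scales. For the lower end this is part (i). For the upper end, take $k=\lfloor cn/\alpha\rfloor$ with $c>3$ fixed and $\alpha\to\infty$. Then $(\alpha+1)^m\ge\binom nk$ already gives $m\ge(c-o(1))n/\alpha$.

**Document structure.** Section 2 reviews earlier work and Section 3 fixes the notation. Section 4 derives Theorem 3 from four tools, which are built in Section 5. Section 6 proves Theorem 2. Section 7 lists what remains open.

## 2 Previous and related work

The closest work is [13]; see also [14]. Its lower bound jams a *single* element by saturating every query that contains it. In our regime that argument gives $n/(2(\alpha+1))$. We extend it to jam whole paths and cycles. Klonowski, Kowalski and Pajak [12] treat general feedbacks of bounded capacity, including one that lists all members of a small intersection, for which $\lceil n/\alpha\rceil$ queries suffice. We follow them in treating large and small symmetric differences separately.

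For $\alpha=1$, optimality of individual testing follows from the classical bounds on disjunct matrices [1]. Without a cap, Grebinski and Kucherov [8] found the optimal order by a random construction, which our Lemma 2 adapts. Capped counts are a case of semi-quantitative group testing [2]. Tran, McMorrow and Scarlett [16] study related threshold queries with vanishing, rather than zero, error probability.

Queries of bounded *size* under binary feedback have been studied for one hidden element [10], for zero error [9], and for small error [5, 7]. In our problem query sizes are unrestricted, and large queries are essential to the construction with constant $2$.

The numbers $2$ and $3$ come from a phenomenon found by Gallager [4]. Regular low-density parity-check codes with two checks per symbol have at most logarithmic distance, while three checks allow linear distance. We show that this phenomenon governs capped Group Testing even though no sparsity is imposed. We also use Gallager's random partitions, the Kautz–Singleton code [11], a greedy high-girth graph in the spirit of Erdős and Sachs [3], and region growing [6, 15]. The versions we need are proved below.

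## 3 The model and the problem

A *pair* consists of two distinct sets $K,K'\subseteq N$, each of size at most $k$. Its *difference* is $K\triangle K'$. A query $Q$ *distinguishes* the pair if $\mathcal F_\alpha(Q\cap K)\ne\mathcal F_\alpha(Q\cap K')$. A sequence of queries solves Group Testing if every pair is distinguished by one of them.

A query is *small* if it has at most $\alpha$ elements, and *large* otherwise. A small query returns an exact count. So if it does not distinguish a pair, it meets the difference in an even number of elements.

We write $\log$ for the binary logarithm and put
$$r=k/\alpha,\qquad L=\ln(en/k).$$
Note that $r^2=\sigma n/\alpha$. All constants hidden in $O(\cdot)$ are absolute.

## 4 Constructions

### 4.1 Combinatorial tools

**Three partitions.** Given some partitions of a ground set, call a nonempty subset *even* if it meets every block in an even number of elements.

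**Lemma 1.** *For all integers $n,\beta\ge2$, an $n$-element set has three partitions, each into at most $\lceil n/\beta\rceil$ blocks of size at most $\beta$, with the following property. For every $1\le d\le n/2$, there are at most $(30d\beta^3/n)^{d/2}$ even sets of size $d$. In particular, every even set has size at least $n/(30\beta^3)$.*

**Filters.** A filter takes care of all large differences.

**Lemma 2.** *For every real $s\ge1$ there is a sequence of $O(kL/\ln\alpha+r^2L/s)$ queries, called an $s$-filter, that distinguishes every pair with $|K\triangle K'|\ge s$.*

**Local codes.** The *load* of a pair on a set $B\subseteq N$ is
$$|B\cap(K\triangle K')|+\frac1\alpha\,|B\cap K\cap K'|.$$
Load is additive over disjoint sets. A pair with $|K\triangle K'|\le r$ has load at most $2r$ on $N$.

**Lemma 3.** *For every nonempty $B\subseteq N$ and $\lambda>0$ there are $O(\lambda^2+\sqrt{|B|})$ queries that distinguish every pair whose difference meets $B$ and whose load on $B$ is at most $\lambda$.*

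**Guards.** A guard saves on the quadratic term $r^2$ when the difference is known to contain one of few sets of size $s$.

**Lemma 4.** *Let $s\le n$ and $T$ be positive integers, and let $\mathcal D$ be a family of at most $2^{Ts}$ subsets of $N$, each of size $s$. There is a sequence of $O\big(T(r^2/s+\sqrt{ns})\big)$ queries, called a guard for $\mathcal D$, that distinguishes every pair whose difference has size at most $r$ and contains a member of $\mathcal D$.*

### 4.2 Query sequences and their analysis

**Proof of Theorem 3.** Write $k=\eta n/\alpha$, so that $\eta\to0$ and $L=\ln(e\alpha/\eta)$. Then
$$\frac{kL}{\ln\alpha}=\frac n\alpha\cdot\eta\left(1+\frac{\ln(e/\eta)}{\ln\alpha}\right)=o(n/\alpha).$$
Hence an $s$-filter has length
$$\big(o(1)+O(\sigma L/s)\big)\,n/\alpha.\tag{1}$$
Since $rL\le kL/\ln\alpha$, an $r$-filter has length $o(n/\alpha)$.

**Part (i).** Take an $r$-filter, and apply Lemma 3 with $B=N$ and $\lambda=2r$. Together these distinguish all pairs. The second component has length $O(\sigma n/\alpha+\sqrt n)$. This is $o(n/\alpha)$, because $\sigma\to0$ and $\alpha^2\le\alpha k=o(n)$.

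**Part (ii).** The hypothesis implies $\alpha=n^{o(1)}$. Put
$$\ell=\lfloor\tfrac12\log_\alpha n\rfloor,\qquad v=\lceil 2n/\alpha+\sqrt n\rceil.$$
Then $\ell\to\infty$ and $v=(2+o(1))n/\alpha$.

Take an edge-maximal simple graph on $v$ vertices with maximum degree at most $\alpha$ and no cycle of length at most $\ell$. By maximality, any two vertices of degree below $\alpha$ are within distance $\ell-1$. So there are at most $\alpha^\ell\le\sqrt n$ such vertices, and the graph has at least $\alpha(v-\sqrt n)/2\ge n$ edges. Keep $n$ of them and identify them with $N$. Use the following queries:

1. For each vertex, the set of its incident edges.
2. An $r$-filter.
3. A guard for the family $\mathcal D$ of paths with $\ell$ edges.

Suppose the first two groups do not distinguish a pair. Its difference then has fewer than $r$ edges and has even degree at every vertex. It therefore contains a cycle, and hence a member of $\mathcal D$. So the guard distinguishes the pair.

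We have $|\mathcal D|\le v\alpha^\ell\le n^2$, so we may take $T=\lceil2\log n/\ell\rceil=O(\log\alpha)$. The guard has length
$$O\left(\frac n\alpha\cdot\frac{\sigma\log^2\alpha}{\log n}\right)+n^{1/2+o(1)}=o(n/\alpha).$$

**Part (iii).** Put $u=n/\alpha^3$. Then $\sigma=\eta^2u$, so $u\to\infty$, and $r=\eta\alpha u$. Query all blocks of the partitions from Lemma 1 with $\beta=\alpha$. This takes at most $3\lceil n/\alpha\rceil$ queries. The difference of any pair not yet distinguished is an even set, so it has size at least $u/30$.

We finish with $o(n/\alpha)$ more queries. By passing to subsequences, we may treat two cases separately.

*Case 1: $\eta\log\alpha\le1$.* Add a $(u/30)$-filter. By (1) its length is $o(n/\alpha)$, since
$$\sigma L/u=\eta^2L\le\eta+\eta^2\ln(e/\eta)\to0.$$

*Case 2: $\eta\log\alpha>1$.* Now $\alpha\to\infty$. Add a $(u\log\alpha)$-filter. Its length is $o(n/\alpha)$ by (1), since $\eta^2L/\log\alpha\to0$. The remaining differences are even sets with sizes in $[u/30,\,u\log\alpha)$. For large $n$ we have $u\log\alpha\le u\alpha/\log\alpha\le r$, so guards apply to them.

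Let $s_j=2^j\lfloor u/30\rfloor$, for those $j\ge0$ with $s_j\le u\log\alpha$. By Lemma 1, the number of even sets with size in $[s_j,2s_j)$ is at most
$$s_j\,2^{(j+1)s_j}\le2^{(j+2)s_j}.$$
Choose one $s_j$-element subset of each, and add a guard for these subsets with $T=j+2$. All pairs are now distinguished. Since $j=O(\log\log\alpha)$, the guards have total length
$$O\Big(\sum_j(j+2)\Big(\frac{r^2}{s_j}+\sqrt{ns_j}\Big)\Big)=O\Big(\frac{r^2}u+\sqrt{nu}\,\log\alpha\Big)=\frac n\alpha\cdot O\Big(\eta^2+\frac{\log\alpha}{\sqrt\alpha}\Big)=o(n/\alpha).$$

**Part (iv).** Fix $t\ge1$. A *chain* is a graph made of $t$ disjoint triangles and $t-1$ pairwise disjoint edges joining consecutive triangles. It has $3t$ vertices, $4t-1$ edges and maximum degree at most $3$. Put
$$\beta=3t\alpha-2(4t-1),\qquad b=\left\lceil\frac{n}{3t\alpha+4t-1}\right\rceil.$$

Apply Lemma 1 to $b\beta$ *core* elements with block size $\beta$. Since $\beta$ is fixed and $k=o(n)$, for large $n$ every even set has more than $2k$ elements.

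Give each of the $3b$ blocks its own chain, whose edges are new elements. Each vertex of the chain becomes a query containing its incident edges. These $3t$ queries have room for exactly $\beta$ more elements while staying small, so we place each element of the block in one of them. In total there are $9tb$ queries and $b\beta+3b(4t-1)\ge n$ elements.

Suppose a pair is not distinguished. Add up the counts over one chain. Each edge is counted twice, so the difference meets the corresponding block evenly. This holds for every block, so the difference contains no core element.

The difference is therefore a set of edges with all degrees even, that is, a union of triangles. At each vertex of such a triangle, one edge must lie in $K\setminus K'$ and the other in $K'\setminus K$. This is impossible on an odd cycle.

After discarding surplus elements we obtain $\limsup m/n\le9t/(3t\alpha+4t-1)$. Let $t\to\infty$. $\square$

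## 5 Building the combinatorial tools

### 5.1 Partitions, local codes and guards

**Proof of Lemma 1.** The claimed bound decreases with $n$, so we may pad the ground set and assume $\beta\mid n$. Choose three independent uniform partitions into blocks of size $\beta$.

An even set has even size $d$, and for each partition it has a perfect matching whose edges lie inside blocks. A $d$-set has $(d-1)!!\le(d/2)^{d/2}$ perfect matchings. For $d\le n/2$, exposing the elements one at a time shows that a given matching lies inside blocks with probability at most $(2\beta/n)^{d/2}$. The expected number of even $d$-sets is thus at most
$$(en/d)^d(d\beta/n)^{3d/2}=(e^2d\beta^3/n)^{d/2}.$$
Since $\sum_{d\ge2}2^{-d}<1$, Markov's inequality gives an outcome in which, for every $d$, the count is at most $2^d$ times this value. Finally, $4e^2<30$. $\square$

**Proof of Lemma 3.** Choose a prime $q>\max\{3\lambda,|B|^{1/4}\}$ with $q=O(\lambda+|B|^{1/4})$. Assign distinct polynomials $f_x$ of degree at most $3$ over $\mathbb F_q$ to the elements $x\in B$. Use the $q^2$ queries $\{x\in B:f_x(a)=b\}$, for $a,b\in\mathbb F_q$.

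Take $x\in B\cap(K\triangle K')$. It lies in $q$ queries, and any other element lies in at most three of those. As $3\lambda<q$, one of them, say $Q$, has load below $1$ on $Q\setminus\{x\}$. So $Q$ contains no other element of the difference, and it contains $j\le\alpha-1$ elements of $K\cap K'$. Its two answers are $j$ and $j+1$. $\square$

**Proof of Lemma 4.** Let $h:N\to\{1,\dots,16s\}$ be uniformly random. If $h$ takes at most $s/2$ values on a given $s$-set, then at least $s/2$ of its elements repeat an earlier value. This has probability less than $2^s16^{-s/2}=2^{-s}$. By a union bound, there are $T$ maps such that every member of $\mathcal D$ receives more than $s/2$ values under at least one of them.

For each map, cut its level sets into blocks of size at most $\lceil n/s\rceil$. This gives a partition of $N$ into at most $17s$ blocks. Apply Lemma 3 with $\lambda=4r/s$ to every block of every partition. The number of queries is
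$$17sT\cdot O\big(r^2/s^2+\sqrt{n/s}\big),$$
as required.

Consider a pair as in the statement. In one of the partitions, its difference meets more than $s/2$ blocks. The total load is at most $2r$, so one of these blocks has load at most $4r/s$. The queries of that block distinguish the pair. $\square$

### 5.2 Filters

**Proof of Lemma 2.** Take $t=\lceil C(kL/\ln\alpha+r^2L/s)\rceil$ queries, where $C$ is a large constant. Put each element in each query independently with probability $p=1/(12r)$. By the Chernoff bound, for every set $S$ with $|S|\le k$,
$$\mathbb P\big[|Q\cap S|\ge\alpha/2\big]\le(e/6)^{\alpha/2}\le2^{-\alpha/2}.\tag{2}$$

Consider disjoint sets $D^+,D^-$, each of size at most $k$, with total size $d\ge s$. Call $Q$ *good* for them if $|Q\cap D^+|\ne|Q\cap D^-|$ and the smaller of these two numbers is at most $\alpha/2$.

**Claim.** *There is a constant $c>0$, independent of $C$, such that with probability above $3/4$ every such $(D^+,D^-)$ has at least $g=ct\min\{1,s/r\}$ good queries.*

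There are at most $e^{H(d)}$ choices of total size $d$, where $H(d)=d\ln(2en/d)$. Moreover, $\sum_de^{-H(d)}\le\sum_{d\ge1}(2e)^{-d}<1/4$. So it suffices to bound the failure probability of each choice by $e^{-2H(d)}$.

Put $y=pd$, so that $y\le\alpha/6$. Every atom of $\mathrm{Bin}(j,p)$ is $O(1/\sqrt{jp})$. Apply this to the larger of $D^+,D^-$, and use (2). A query then fails to be good with probability at most $O(y^{-1/2})+2^{-3y}\le c_1y^{-1/2}$, for a constant $c_1$. Fix a constant $y_0\ge e^2$ such that $2(c_1y^{-1/2})^{1/2}\le y^{-1/8}$ for all $y\ge y_0$.

*Case 1: $y\ge y_0$.* The probability of having fewer than $t/2$ good queries is at most $2^t(c_1y^{-1/2})^{t/2}\le y^{-t/8}$. Using $d\le2k$, the inequality $\ln x\le2\sqrt x$, and the fact that $\sqrt x/\ln x$ increases for $x\ge e^2$, we get
$$H(d)=dL+d\ln\frac{2k}d\le3L\sqrt{2kd}\le15kL\sqrt{\frac y\alpha}\le\frac{15kL\ln y}{\ln\alpha}.$$
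Hence $y^{-t/8}\le e^{-2H(d)}$ for large $C$.

*Case 2: $y<y_0$.* A query containing exactly one element of $D^+\cup D^-$ is good. This has probability $dp(1-p)^{d-1}\ge c_2d/r$, where $c_2=e^{-2y_0}/12$. So at least $c_2td/(2r)$ queries are good, except with probability $\exp(-c_2td/(8r))$. For large $C$ this is at most $e^{-2H(d)}$, because
$$\frac{rH(d)}d\le rL+r\ln(2\alpha)+r\ln\frac rs=O\left(\frac{kL}{\ln\alpha}+\frac{r^2}s\right).$$
This proves the Claim. $\blacksquare$

Now fix a pair with $|K\triangle K'|\ge s$, and set $D^+=K\setminus K'$ and $D^-=K'\setminus K$. A good query with fewer than $\alpha/2$ elements of $K\cap K'$ distinguishes the pair, because its two counts differ and the smaller is below $\alpha$.

Goodness is independent of the memberships of elements of $K\cap K'$. By (2), the probability that the pair has at least $g$ good queries and is still not distinguished is at most $2^{-\alpha g/2}$. The choice of $t$ gives $\alpha g\ge cCkL$, and there are at most $e^{2kL}$ pairs. For large $C$, the total failure probability is below $1/2$. $\square$

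## 6 Lower bound

**Proof of Theorem 2.** Fix a solution with $m$ queries, of which $v$ are small. We may assume $m\le3n/\alpha$, since otherwise all three inequalities hold. In particular $v\le n$.

### 6.1 Jamming many elements at once

**Claim A.** *There is a set $J$ with $|J|\le k/2$ such that the queries $Q$ with $|Q\cap J|\le\alpha$ have total size at most $16m(\alpha+1)n/k$.*

Put each element in $J$ independently with probability $p=k/(8n)$. In Bernoulli trials, the expected waiting time for $\alpha+1$ successes is $(\alpha+1)/p$. Markov's inequality therefore gives
$$|Q|\cdot\mathbb P\big[|Q\cap J|\le\alpha\big]\le(\alpha+1)/p.$$
So the expected total size of these queries is at most $8m(\alpha+1)n/k$. By Markov's inequality again, the two requirements fail with probabilities at most $1/4$ and $1/2$. $\blacksquare$

Call a large query *expensive* if $|Q\cap J|\le\alpha$. Let $c(x)$ be the number of expensive queries containing $x$. Define the *price* of $x$ as
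$$\pi(x)=\frac2k\big(1+(\alpha+1)c(x)\big),$$
and extend it additively to sets. Since $(\alpha+1)^2\le\frac{25}{16}\alpha^2$ and $\sigma\le k/4$, the total price $\Pi=\pi(N)$ satisfies
$$\Pi\le\frac{2n}k+\frac{50\,\alpha m}\sigma\le\frac{151\,n}\sigma.\tag{3}$$

In each large query $Q$, fix a subset $P_Q$ of size $\alpha+1$, chosen inside $J$ if $Q$ is not expensive. Declare $\alpha$ elements of each $P_Q$ *pinned*. At most $\alpha(m-v)$ elements are pinned. Pinning is needed because a query only slightly larger than $\alpha$ cannot be saturated if several of its elements must stay outside the hidden set.

A *trade* is a nonempty set $D=D^+\sqcup D^-$ with $|Q\cap D^+|=|Q\cap D^-|$ for every small query $Q$.

**Claim B.** *A trade has price greater than $1$ if it has no pinned element, or if $|D^+|,|D^-|\le1$.*

Suppose $\pi(D)\le1$. Take the union of $J$ with the sets $P_Q$ of all expensive queries meeting $D$, and remove $D$ from it. Call the result $Z$, and let $K^\pm=Z\cup D^\pm$. These two sets are distinct, and each has size at most $\frac k2+\frac k2\pi(D)\le k$.

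They are not distinguished by small queries or by queries disjoint from $D$. For a large query meeting $D$, we have $P_Q\subseteq Z\cup D$. Either hypothesis gives $|P_Q\cap D^\pm|\le1$, so both $K^+$ and $K^-$ contain at least $\alpha$ elements of $P_Q$. Both answers equal $\alpha$. Thus no query distinguishes the pair, a contradiction. $\blacksquare$

### 6.2 The graph of small queries

Let the *weight* $w(x)$ be the number of small queries containing $x$. Call an element of weight $1$ a *pendant*. Put $X=\{x:\pi(x)>1/6\}$, so that $|X|\le6\Pi$.

An element of weight $0$ is a trade by itself, and two pendants in the same small query form a trade. By Claim B,
$$\begin{gathered}\text{all elements of weight }0\text{ lie in }X,\text{ and}\\ \text{each small query has at most one pendant outside }X.\end{gathered}\tag{4}$$

Call an element *free* if it is neither pinned nor in $X$. Let $G$ be the loopless multigraph whose vertices are the small queries and whose edges are the free elements of weight $2$. Alternating signs turn each of the following into a trade, so by Claim B each has price greater than $1$:

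* **(T1)** a closed trail in $G$ of positive even length;
* **(T2)** two free pendants together with a path in $G$ joining their small queries.

**Claim C.** *Let a connected subgraph of $G$ have $V$ vertices and $E$ edges. Suppose it has a spanning tree for which the union of any one or two fundamental cycles has price at most $1$. Then $E\le\frac43V-1$.*

By (T1), all fundamental cycles are odd. Suppose two of them share a vertex. They then intersect in a path of the tree, possibly a single vertex. Their symmetric difference is either a cycle or two cycles with a common vertex, and it has even length. This contradicts (T1). So the $E-V+1$ fundamental cycles are vertex-disjoint, and each has at least three vertices. $\blacksquare$

Next, regard the price of an edge as its length.

**Claim D.** *The vertices of $G$ can be partitioned into clusters, with at most $12\Pi\ln(n+1)$ edges between clusters, so that each cluster has a rooted spanning tree in which every vertex is within distance $1/6$ of the root.*

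This is region growing. Pick a root and view the edges as segments. Let $W(\rho)$ be $\Pi/n$ plus the total length lying within distance $\rho$ of the root. Let $\partial(\rho)$ be the number of edges with exactly one endpoint within that distance. The function $W$ is continuous and piecewise linear, with right derivative at least $\partial(\rho)$.

Some $\rho\in[0,1/6]$ satisfies $\partial(\rho)\le6\ln(n+1)\,W(\rho)$. Otherwise we would have $W(1/6)>(n+1)\Pi/n$, which is impossible. Make the ball of this radius a cluster, delete it together with all incident edges, and repeat. There are at most $n$ rounds, and no length is counted twice. So the chosen values of $W$ sum to at most $2\Pi$. $\blacksquare$

### 6.3 Counting incidences

Let $f$ be the number of free elements of weight $1$ or $2$. We have
$$3n\le\sum_xw(x)+\sum_x\max\{3-w(x),0\}.$$
The first sum is at most $\alpha v$. In the second, the elements of $X$ contribute at most $18\Pi$. Outside $X$, each element of weight $1$ or $2$ contributes one unit, for a total of at most $f+\alpha(m-v)$. Each pendant outside $X$ contributes one further unit, for a total of at most $v$ by (4). Hence
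$$3n\le\alpha m+v+f+18\Pi.\tag{5}$$

**Part (ii).** In a cluster from Claim D, every fundamental cycle has price at most $1/2$, so Claim C applies. The cluster also has at most one free pendant, since two would give a trade (T2) of price at most $2/3$. A cluster with $V$ vertices therefore accounts for at most $\frac43V$ free edges and pendants. This gives
$$f\le\tfrac43v+12\Pi\ln(n+1).$$
Substituting into (5), and using (3) and $v\le m$, proves (ii).

**Part (iii).** Put $b=\sqrt\alpha$ and $t=\lceil\log_bn\rceil$. A multigraph on $v$ vertices with more than $(b+1)v$ edges has a subgraph of minimum degree above $b+1$. This subgraph has a cycle of length at most $2t\le6\log_\alpha n$, since otherwise breadth-first search to depth $t$ would reach more than $b^t\ge n$ vertices.

Take a bipartite subgraph of $G$ containing at least half of its edges. Repeatedly remove the edges of such a cycle, until at most $(b+1)v$ edges remain. The removed cycles are even and edge-disjoint, so by (T1) there are at most $\Pi$ of them. Adding the at most $v$ free pendants, we get
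$$f\le v+2(\sqrt\alpha+1)v+12\Pi\log_\alpha n.$$
Together with (5) and (3), this proves (iii).

**Part (i).** Define the price of a component of $G$ as the total price of its edges and free pendants.

Consider a component of price greater than $1$ with $j$ free pendants. Any even set of vertices of a tree can be paired up by edge-disjoint paths: take a pairing of minimum total length. Applying this to a spanning tree gives $\lfloor j/2\rfloor$ disjoint trades (T2). So $j$ is at most three times the price of the component, and all such components together have at most $3\Pi$ free pendants.

A component of price at most $1$ has at most one free pendant, by (T2). Let $h$ be the number of these components that have one. There are then at most $h+3\Pi$ free pendants in all.

Give every small query $\alpha$ *slots*, each either occupied by one of its elements or empty. Consider one of the $h$ components, with $V$ vertices and $E$ edges. Call one of its slots *spare* if it holds neither a free edge nor a pendant outside $X$. By (4) and Claim C, the number of spare slots is at least
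$$\alpha V-2E-V\ge\left(\alpha-\tfrac{11}3\right)V+2>2.$$
Hence there are at least $3h$ spare slots in total.

Define
$$z(x)=w(x)-2+\mathbf 1[x\text{ is pinned}]+2\cdot\mathbf 1[x\in X].$$
Then $z(x)=-1$ for free pendants, and $z(x)\ge0$ for all other elements. An element in a spare slot lies in $X$, or has weight at least $3$, or is pinned and has weight $2$. In each case $z(x)\ge w(x)/3$, which is at least $1/3$ for every slot it occupies.

Let $\epsilon$ be the number of empty slots. Since $\epsilon+\sum_xw(x)=\alpha v$, we obtain
$$\alpha m-2n+2|X|\ \ge\ \epsilon+\sum_xz(x)\ \ge\ \tfrac13\cdot3h-(h+3\Pi)=-3\Pi.$$
Thus $\alpha m\ge2n-15\Pi$, and (3) proves (i). $\square$

## 7 Discussion and open directions

Three questions about the Round-Robin regime remain open.

First, for fixed $\alpha\ge5$ we have located the scale of the transition, but for growing $\alpha$ we only place it between $\sigma\approx\log n/\log^2\alpha$ and $\sigma\approx\log n/\log\alpha$. The gap is the number $T=O(\log\alpha)$ of hash functions in the guard.

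Second, for fixed $\alpha$ the constant above the transition lies between $9/(3\alpha+7)$ and $9/(3\alpha+4)$. The whole difference comes from the term $v$ in (5), which allows a pendant in every small query. We conjecture that the chains of triangles are asymptotically optimal.

Third, our upper bounds concern only the number of queries. It would be interesting to reach $(3+o(1))n/\alpha$ with deterministic polynomial-time construction and decoding, which [13] achieves with a polylogarithmic overhead.
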